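\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\TV}[1]{\left\| #1 \right\|_{\mathrm{TV}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Bernstein--von Mises theorems for coalescent genealogies\\ with arbitrarily many leaves}
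\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Bayesian credible intervals for coalescence times are asymptotically exact confidence intervals, however fast the number $n$ of sequences grows with their length $k$.
The result assumes a strict molecular clock and a known, irreducible, stationary mutation model, and holds for prior-almost every infinite genealogy.
It covers the Kingman coalescent prior, with a hyperprior on piecewise log-Lipschitz population size histories if desired, and a class of multiple-merger priors including the $\mathrm{Beta}(2-\alpha,\alpha)$-coalescents with $1<\alpha<2$.
The posterior of the genealogy of a slowly growing subsample is asymptotically Gaussian in total variation, with efficient covariance.
The posterior of the whole ordered sequence of coalescence times has a Gaussian limit in the supremum norm, at rate $k^{-1/2}$.
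The existing contraction theorem for the Kingman prior requires $\log k\gtrsim n^2$ and concerns the law of the data rather than the tree.
For the standard Kingman prior we also prove a finite-sample bound: for every $k$, all sequences after the first $N$ together move the posterior of an $m$-leaf genealogy by $O((m^3\log N/N)^{1/2})$ in expected total variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dating common ancestors is one of the main uses of Bayesian phylogenetics.
Packages such as \texttt{BEAST} \citep{suchard} combine a coalescent prior with an alignment of $n$ sequences of length $k$, and report a credible interval for the age of each ancestor of interest.
The length of a non-recombining locus is limited by biology, while the number of sequences keeps increasing.
A Kingman tree carries $O(k\log n)$ mutations on average, so in a very large sample most branches carry none, and the prior decides most of the tree.
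It is natural to ask whether the reported intervals can then be trusted, and how much the additional sequences contribute to them.

Existing theory does not answer these questions.
\citet{steel} proved posterior consistency for the topology when $n$ is fixed.
\citet{kkk} treated the topology and branch lengths jointly, and let $n$ grow along finite parts of an infinite tree.
For the Kingman prior they obtained contraction at rate $k^{-1/2}(\log k)^{5/4+\eps}$, in the Hellinger distance between site pattern distributions, provided that $\log k\gtrsim n^2$.
They raised two problems: to weaken this growth condition, and to obtain rates for the tree itself.
Results for maximum likelihood \citep{rochsly,dinh,clancy} allow larger $n$, but they assume bounds on branch lengths, need $k$ to grow with $n$, and do not address coverage.
Asymptotic studies of posterior uncertainty in divergence times, such as \citet{zhu}, keep the tree fixed.

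We remove the growth condition altogether, for inference about coalescence times, and identify the limiting posterior.
We assume a strict clock and a known, irreducible mutation model in equilibrium.
The number of leaves can be any non-decreasing sequence $n_k\to\infty$, and may be infinite.
Theorem~\ref{thm:bvm} gives four conditions on a prior under which, for prior-almost every infinite tree:
\begin{itemize}
\item the posterior of the genealogy of a slowly growing subsample, computed from all $n_k$ sequences, is close in total variation to an efficient Gaussian law on the true topology;
\item the posterior of the ordered sequence of all coalescence times has a Gaussian limit in the supremum norm, at rate exactly $k^{-1/2}$;
\item credible intervals for single times, and credible bands for the ordered sequence, have asymptotically exact frequentist coverage.
\end{itemize}
We verify the conditions for Kingman priors with regular population size histories, and for $\Lambda$-coalescent priors such that $\Lambda([0,x])\ge cx^{1-\beta}$ for some $c>0$ and $\beta\in(0,1]$.
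Theorem~\ref{thm:sat} is a non-asymptotic counterpart for the standard Kingman prior: on average over the prior, the posterior of a subsample's genealogy stops changing as sequences are added, uniformly in $k$.
For $\Lambda$-coalescents that stay infinite the picture is different, and additional sequences make the posterior contract faster than $k^{-1/2}$ (Proposition~\ref{prop:infinite}).

The proofs rest on one observation.
There are two ways to obtain an $N$-leaf tree from an infinite Kingman tree.
One can keep the first $N$ leaves, or one can cut the tree where it has $N$ lineages and keep the top, as the holding time construction of \citet[Section~4.1]{kkk} does.
The sequences at the first $N$ leaves are less informative than the full data.
The ancestral sequences at the cut, together with everything below it, are more informative.
Yet the two $N$-leaf inference problems have the same distribution, so there is almost no room between them.
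This lets us determine the posterior without analysing the unresolved part of the tree.

The two couplings are classical. \citet{saunders} studied nested subsamples, and \citet{pww} compared the couplings to study tree length.
The diminishing value of larger samples for estimating population parameters is well known \citep{pluzhnikov,felsenstein,johndrow}, and \citet{ane} found a related effect for traits on a known tree.
\citet{pascall} used martingales and an oracle to study the addition of taxa, obtaining variance decompositions.
Our almost-sure formulation follows \citet{doob}.
It is not automatic: in infinite-dimensional models, coverage can fail for almost every parameter drawn from the prior \citep{cox,freedman}.
General Bernstein--von Mises theorems \citep{bickel,castillonickl,castillorousseau} rely on posterior contraction and likelihood expansions in the full model. We need neither.

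Section~\ref{sec:prelim} sets up the model.
Section~\ref{sec:main} states the general theorem, Section~\ref{sec:examples} applies it to coalescent priors, and Section~\ref{sec:discussion} discusses its scope.
Sections~\ref{sec:proofs} and~\ref{sec:technical} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conditioning on additional information}

We will pass from statements about the true tree to statements about the posterior by means of the following result, often called Hunt's lemma.

\begin{thm}[\citealp{blackwell}, Theorem 2]\label{thm:hunt}
Let $(\cF_k)$ be an increasing sequence of $\sigma$-fields, and let $Z_k$ be $[0,1]$-valued random variables with $Z_k\to0$ almost surely.
Then $\E[Z_k\mid\cF_k]\to0$ almost surely.
\end{thm}

Write $\TV{\mu-\nu}=\sup_B|\mu(B)-\nu(B)|$.
If $A$ is a random element of a Polish space, $\cF\subseteq\cG$, and $\Gamma$ is an $\cF$-measurable random probability measure, then the tower property gives
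\begin{equation}\label{eq:convex}
\TV{\PP(A\in\cdot\mid\cF)-\Gamma}\le\E\big[\TV{\PP(A\in\cdot\mid\cG)-\Gamma}\,\big|\,\cF\big].
\end{equation}
Thus we may reveal extra information when approximating a posterior, as long as the approximation $\Gamma$ depends only on the data.

\subsection{Restrictions and truncations of trees}

For $2\le n\le\infty$, a tree with $n$ leaves is an ultrametric $\theta$ on $[n]=\{1,\dots,n\}$, where $[\infty]=\mathbb N$.
The leaves have height zero, and $\theta(i,j)$ is the height of the most recent common ancestor (MRCA) of $i$ and $j$.
By a \emph{node} we mean the MRCA of two distinct leaves.
Nodes may have more than two children, but we consider only trees whose nodes have distinct heights.
A finite tree is also written $(T,\bft)$, where $T$ is its ranked topology and $\bft=(t_v)$ is its vector of node heights.
We write $\gap(T,\bft)$ for the least distance between two distinct points of $\{0\}\cup\{t_v\}_v$.

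The \emph{lineages} at time $t$ are the classes of the relation $\theta(i,j)\le t$.
Let $b(t;\theta)$ be their number, and set
\[
s_j(\theta)=\inf\{t\ge0: b(t;\theta)\le j\},\qquad \bfs(\theta)=(s_j(\theta))_{j\ge1}.
\]
So $\bfs(\theta)$ is the inverse of the lineages-through-time curve, and $s_1$ is the root height.
For a binary tree it lists all coalescence times in decreasing order, followed by zeros if $n<\infty$.
An infinite tree \emph{comes down from infinity} if $\bfs(\theta)$ belongs to the space $c_0$ of sequences tending to zero, which we equip with the supremum norm.
For such a tree we define:
\begin{itemize}
\item the \emph{restriction} $\theta|_N$ of $\theta$ to the leaves $[N]$;
\item the \emph{truncation} $\theta^{[N]}$, whose leaves are the lineages at time $s_N$, ordered by least element, and whose node heights are those of $\theta$ above $s_N$, less $s_N$;
\item the \emph{base} $\cB_N$, which is the path of the partition into lineages on $[0,s_N]$;
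\item the \emph{covering radius} $\rho_N=\sup_i\min_{j\le N}\theta(i,j)$.
\end{itemize}
The truncation has at most $N$ leaves, and exactly $N$ if $\theta$ is binary.
Each node of $\theta|_N$ or $\theta^{[N]}$ is a node of $\theta$, and keeps its name.

\subsection{Mutation model and Fisher information}\label{sec:model}

Let $\bfQ$ be a known irreducible rate matrix on a finite set $H$ of at least two alleles, and let $r$ be its stationary distribution.
Reversibility is not assumed.
At each site, independently, the root allele has law $r$ and evolves along the branches with generator $\bfQ$.
Let $P_\theta$ be the law of the vector $\bfa$ of leaf alleles at one site. We use the same symbol for a sequence of sites.
By stationarity, the alleles at any subset of the leaves follow the model on the restricted tree, and this also defines $P_\theta$ for infinite trees.

For a finite tree $\eta=(T,\bft)$, the score, Fisher information, inverse information and efficient influence function for the node heights are
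\[
S(\eta)=\nabla_{\bft}\log P_{(T,\bft)}(\bfa),\quad I(\eta)=\E_\eta[SS^{\top}],\quad V(\eta)=I(\eta)^{-1},\quad \psi(\eta)=V(\eta)S(\eta).
\]
Let $p(t)$ be the probability that two leaves with MRCA at height $t$ differ at a site.
If leaves $i$ and $j$ differ at a fraction $\hat p_{ij}$ of $k$ sites, put $\tilde\theta(i,j)=p^{-1}(\hat p_{ij})$, or zero if this is undefined.

\begin{lem}\label{lem:reg}
There are constants $K=K(\bfQ)$ and $K_h=K(\bfQ,h)$ with the following properties.
\begin{enumerate}
\item[(i)] At a tree with $n<\infty$ leaves and gap at least $\delta\in(0,1]$, each partial derivative of $\bft\mapsto\log P_{(T,\bft)}(\bfa)$ of order $q\in\{1,2,3\}$ is at most $(Kn/\delta)^q$ in absolute value.
\item[(ii)] For $t\ge0$, we have $p(t)\le Kt$ and $p'(t)\ge K^{-1}e^{-Kt}$.
\item[(iii)] For a finite tree with root height at most $h$, the matrix $I$ is invertible and $V_{vv}\le K_ht_v$.
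If $v$ is the MRCA of $i$ and $j$, and $0<x\le k/K_h$, then
\[
\PP\Big(|\tilde\theta(i,j)-t_v|>K_h\big(\sqrt{t_vx/k}+x/k\big)\Big)\le2e^{-x}.
\]
\end{enumerate}
\end{lem}

Running the mutation process on $\theta$ produces alleles at the leaves of all its restrictions and truncations at once.
Their influence functions are therefore defined on one probability space.

\begin{lem}\label{lem:pyth}
Let $\theta$ come down from infinity, and let $\eta$ precede $\eta'$ in the list
\[
\theta^{[2]},\ \theta^{[3]},\ \theta^{[4]},\ \dots\dots,\ \theta|_4,\ \theta|_3,\ \theta|_2 .
\]
Then, as matrices indexed by the nodes common to $\eta$ and $\eta'$,
\begin{equation}\label{eq:pyth}
\operatorname{Cov}_\theta\big(\psi(\eta')-\psi(\eta)\big)=V(\eta')-V(\eta).
\end{equation}
The same holds if $\eta$ is any finite tree and $\eta'$ is its restriction to a subset of the leaves.
\end{lem}

Hence, on each finite set of nodes, $V(\theta|_N)$ decreases to a limit $V(\theta)$, and $\psi(\theta|_N)$ converges in $L^2$.
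The limit $V(\theta)$ is positive definite, because it dominates $V(\theta^{[M]})$ for large $M$.

We will centre the posterior at a one-step estimator in the sense of Le Cam \citep[Section~5.7]{vdv}.
Given $k$ sites on a finite tree, sort the numbers $\tilde\theta(i,j)$, and split the list wherever two consecutive values differ by more than $k^{-1/3}$.
Replace each value by the least one in its group.
If the result is a tree, call it $(\hat T,\tilde\bft)$. Otherwise let $(\hat T,\tilde\bft)$ be a fixed default tree.
Put
\begin{equation}\label{eq:onestep}
\hat V=V(\hat T,\tilde\bft),\qquad
\hat\bft=\tilde\bft+\hat V\,\frac1k\sum_{l=1}^k\nabla\log P_{(\hat T,\tilde\bft)}(\bfa_l).
\end{equation}
Let $\bar\psi(\eta)$ be the average of $\psi(\eta)$ over the $k$ sites.
The next lemma is the usual parametric expansion, in slowly growing dimension.

\begin{lem}\label{lem:local}
Let $\eta_k=(T_k,\bft_k)$ be deterministic trees with $k^{o(1)}$ leaves, bounded root heights, and gaps at least $k^{-o(1)}$.
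For each $k$, observe $k$ independent sites on $\eta_k$, with any dependence between different values of $k$.
The following hold almost surely.
\begin{enumerate}
\item[(i)] For large $k$, we have $\hat T=T_k$ and
\[
\|\tilde\bft-\bft_k\|+\|\hat V-V(\eta_k)\|\le k^{-1/2+o(1)},\qquad
\|\hat\bft-\bft_k-\bar\psi(\eta_k)\|\le k^{-1+o(1)}.
\]
\item[(ii)] Let $B_k=\{\bfu:\|\bfu-\tilde\bft\|_\infty\le k^{-2/5}\}$, and let $w_k$ be positive functions such that the oscillation of $\log w_k$ on $B_k$ tends to zero.
The probability measure on $B_k$ with density proportional to $w_k(\bfu)\prod_{l\le k}P_{(T_k,\bfu)}(\bfa_l)$ is within $o(1)$, in total variation, of $\cN(\bft_k+\bar\psi(\eta_k),V(\eta_k)/k)$.
\end{enumerate}
\end{lem}

\section{A Bernstein--von Mises theorem for posteriors on trees}\label{sec:main}

Let $\Pi$ be the joint law of a hyperparameter $\xi$ and an infinite tree $\theta$ which comes down from infinity.
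Fix a non-decreasing sequence $n_k\in\{2,3,\dots,\infty\}$ tending to infinity.
Let $\cF_k$ be generated by the first $k$ sites at the first $n_k$ leaves.
The posterior is the conditional law $\Pi(\cdot\mid\cF_k)$.
For finite $n_k$, its marginal on $\theta|_{n_k}$ is the usual posterior on $n_k$-leaf trees.

We call $\Pi$ \emph{regular} if almost surely there are $a<\infty$ and $\kappa\in(0,1)$, which may depend on $(\xi,\theta)$, such that the following hold for all large $N$.
\begin{enumerate}
\item[(A1)] The gaps of $\theta|_N$ and $\theta^{[N]}$ are at least $N^{-a}$.
\item[(A2)] The height vector $\bft$ of $\theta|_N$ has a conditional Lebesgue density $w$, given $\xi$ and the ranked topology of $\theta|_N$, which satisfies
\[
|\log w(\bfu)-\log w(\bft)|\le N^a\|\bfu-\bft\|_\infty\quad\text{whenever }\|\bfu-\bft\|_\infty\le N^{-a}.
\]
The same is true of the heights of $\theta^{[N]}$, given $\xi$, $\cB_N$ and the ranked topology of $\theta^{[N]}$.
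\item[(A3)] $\rho_N\le N^{-\kappa}$.
\item[(A4)] Every node $v$ of $\theta|_{\lfloor N^\kappa\rfloor}$ is a node of $\theta^{[N]}$, and $V_{vv}(\theta|_N)-V_{vv}(\theta^{[N]})\le N^{-\kappa}$.
\end{enumerate}
A mixture of regular priors is regular, since the mixing variable can be included in $\xi$.

Define the subsample sizes
\[
N_k=n_k\wedge\big\lceil e^{(\log k)^{1/2}}\big\rceil,\qquad m_k=n_k\wedge\big\lceil e^{(\log k)^{1/4}}\big\rceil\qquad(k\ge3).
\]
Let $(\hat T_k,\hat\bft_k,\hat V_k)$ be the estimator \eqref{eq:onestep} computed from the first $N_k$ sequences.
Let $\Gamma_k$ be the law of the array $(Z_{v(i,j)})_{i<j\le m_k}$, where $Z\sim\cN(\hat\bft_k,\hat V_k/k)$ and $v(i,j)$ is the MRCA of $i$ and $j$ in $\hat T_k$.
Finally, let $\bar\bfs_k$ be the sequence of coordinatewise posterior medians of $\bfs(\theta|_{n_k})$.

\begin{thm}\label{thm:bvm}
Assume the model of Section~\ref{sec:model}, and let $\Pi$ be regular.
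For $\Pi$-almost every tree $\theta_0$, with node heights $\bft_0$, the following hold under $P_{\theta_0}$ as $k\to\infty$.
\begin{enumerate}
\item[(i)] Almost surely, $\hat T_k$ is the ranked topology of $\theta_0|_{N_k}$ for large $k$, and
\[
\TV{\Pi(\theta|_{m_k}\in\cdot\mid\cF_k)-\Gamma_k}\to0 .
\]
\item[(ii)] On each finite set of nodes, $\hat V_k\to V(\theta_0)$ almost surely, and $\sqrt k(\hat\bft_k-\bft_0)$ converges in law to $\cN(0,V(\theta_0))$.
\item[(iii)] Let $v_j$ be the node at height $s_j(\theta_0)$, and let $G$ be the centred Gaussian sequence with $\operatorname{Cov}(G_i,G_j)=V_{v_iv_j}(\theta_0)$.
Then $G\in c_0$ almost surely.
The posterior law of $\sqrt k(\bfs(\theta|_{n_k})-\bar\bfs_k)$ converges weakly in $c_0$ to the law of $G$, almost surely, and $\sqrt k(\bar\bfs_k-\bfs(\theta_0|_{n_k}))$ converges in law to $G$.
\item[(iv)] Fix $\gamma\in(0,1)$.
The equal-tailed $(1-\gamma)$-credible interval for $\theta(i,j)$, with $i\neq j$ fixed, or for $s_j(\theta|_{n_k})$, with $j$ fixed, contains the true value with probability tending to $1-\gamma$.
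If $q_k$ is the posterior $(1-\gamma)$-quantile of $\|\bfs(\theta|_{n_k})-\bar\bfs_k\|_\infty$, then $\sqrt k\,q_k$ tends almost surely to a positive finite limit, and
\[
P_{\theta_0}\big(\|\bfs(\theta_0|_{n_k})-\bar\bfs_k\|_\infty\le q_k\big)\to1-\gamma .
\]
\end{enumerate}
\end{thm}

The posterior in the theorem uses all $n_k$ sequences. The subsample of size $N_k$ serves only to describe its limit.
Conditions (A1)--(A3) are crude polynomial bounds.
The substantial condition is (A4), which says that $N$ sampled sequences are nearly as informative about a deep node as the ancestral sequences at time $s_N$.

\begin{rmk}
By (A4), $V(\theta_0)$ is also the limit of $V(\theta_0^{[N]})$.
This is the Cram\'er--Rao bound for an observer who is given the topology, the base $\cB_N$, and every ancestral sequence in that base.
In this sense the posterior is efficient.
\end{rmk}

\section{Examples}\label{sec:examples}

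Let $\Lambda$ be a non-zero finite measure on $[0,1]$.
In the $\Lambda$-coalescent \citep{pitman,sagitov}, each set of $j\ge2$ out of $b$ lineages merges at rate $\int x^{j-2}(1-x)^{b-j}\Lambda(\rmd x)$.
Write $\Pi_\Lambda$ for the law of the resulting infinite tree.
The choice $\Lambda=\delta_0$ gives the standard coalescent of \citet{kingman}.
The next lemma underlies both of our examples.

\begin{lem}\label{lem:lambda}
Suppose that there are $c>0$ and $\beta\in(0,1]$ such that
\begin{equation}\label{eq:lambda}
\Lambda([0,x])\ge cx^{1-\beta}\quad\text{for all }x\in(0,1].
\end{equation}
Then the tree comes down from infinity $\Pi_\Lambda$-almost surely, and $\Pi_\Lambda$ is regular.
\end{lem}

\subsection{Kingman coalescent priors}

Let $\Pi^\lambda$ be the law of the tree in which each pair of lineages merges at rate $\lambda(t)$ at time $t$, so that $1/\lambda$ is the effective population size.
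Call $\lambda:[0,\infty)\to(0,\infty)$ a \emph{regular history} if $\int_0^\infty\lambda=\infty$, and each $[0,U)$ splits into finitely many intervals $[u,u')$ on which $\log\lambda$ is Lipschitz.
Examples are constant size, exponential growth, and step functions on a fixed finite grid \citep{gill}.

\begin{cor}\label{cor:kingman}
The conclusions of Theorem~\ref{thm:bvm} hold for every mixture of the laws $\Pi^\lambda$ over regular histories.

Moreover, suppose that the prior is a mixture over constant histories only, with a positive Lebesgue density for the constant.
Then there is a Lebesgue-null set $D\subset(0,\infty)$ such that the conclusions hold for $\Pi^\lambda$-almost every $\theta_0$, for every regular history with $\lambda(0)\notin D$.
\end{cor}

The second statement shows that wrongly assuming a constant population size does not spoil the asymptotic coverage of coalescence times.

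For the standard coalescent, comparing restrictions with truncations also gives a bound which needs no limit in $k$.

\begin{thm}\label{thm:sat}
Assume the model of Section~\ref{sec:model}, and let $\Pi$ be the standard Kingman coalescent.
Let $\pi_n$ be the posterior law of $\theta|_m$ given $k$ sites at the first $n$ leaves.
There is a constant $C$, depending only on $\bfQ$, such that for all integers $k\ge1$ and $2\le m\le N$, and all $n\in\{N,N+1,\dots,\infty\}$,
\[
\E\TV{\pi_n-\pi_N}\le C\Big(\frac{m^3\log N}{N}\Big)^{1/2}.
\]
The expectation is over $\theta\sim\Pi$ and the data.
\end{thm}

The posterior becomes arbitrarily concentrated as $k$ grows, so total variation detects very small displacements.
Even so, the number of sequences needed to reproduce the posterior of the whole population, to a given accuracy, does not depend on $k$.

\subsection{Multiple-merger priors}

Lemma~\ref{lem:lambda} and the closure of regularity under mixing give the following at once.

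\begin{cor}\label{cor:lambda}
The conclusions of Theorem~\ref{thm:bvm} hold for every mixture of $\Lambda$-coalescents satisfying \eqref{eq:lambda}, where $c$ and $\beta$ may depend on $\Lambda$.
In particular, they hold for the $\mathrm{Beta}(2-\alpha,\alpha)$-coalescent with any hyperprior on $\alpha\in(1,2)$.
\end{cor}

For the Beta family one can take $\beta=\alpha-1$.
When $0<\alpha\le1$, the coalescent instead \emph{stays infinite}, meaning that almost surely it has infinitely many lineages at all times \citep{schweinsberg}.
The rate $k^{-1/2}$ is then no longer the right one.

\begin{prop}\label{prop:infinite}
Assume the model of Section~\ref{sec:model}, let $\Pi_\Lambda$ stay infinite, and let $n_k\to\infty$.
If $\theta_0\sim\Pi_\Lambda$ generates the data, then for every $\eps>0$,
\[
\Pi_\Lambda\big(\sqrt k\,|\theta(1,2)-\theta_0(1,2)|>\eps\mid\cF_k\big)\to0\quad\text{in probability.}
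\]
\end{prop}

Within the Beta family, therefore, additional sequences improve the rate for a coalescence time if and only if $\alpha\le1$.

\section{Discussion}\label{sec:discussion}

Under the coalescent priors considered here, inference about coalescence times does not depend on resolving the tree.
It has the parametric rate, the efficient covariance and the nominal coverage, with no upper bound on $n$ in terms of $k$.
For these priors and these features of the tree, this answers both problems raised by \citet{kkk}.
We do not claim to recover the whole topology of $\theta|_{n_k}$, or its site pattern distribution in Hellinger distance, when $n_k$ is large.

The conclusions hold for almost every tree, with a null set that may depend on $(n_k)$. We do not prove them for every tree in the support of the prior.
Our data sets are nested by adding sampled individuals, which makes $(\cF_k)$ increasing.
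For the standard coalescent, the joint law of tree and data at each $(n,k)$ is that of \citet{kkk} with a stationary root distribution.

The comparison of restrictions with truncations uses the clock and contemporaneous sampling.
It does not cover the prior with independent exponential branch lengths on unrooted trees.
Unknown substitution parameters and rate variation across sites also remain open, as does the best exponent of $N$ in Theorem~\ref{thm:sat}.

\section{Proofs of main results}\label{sec:proofs}

We write $\PP$ for the joint law of $(\xi,\theta)\sim\Pi$ and the mutation process.
By Fubini's theorem, a statement which holds $\PP$-almost surely holds $P_{\theta_0}$-almost surely for $\Pi$-almost every $\theta_0$.
Constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem \ref{thm:bvm}}

In this proof, constants may depend on $(\xi,\theta)$, and the lemmas of Section~\ref{sec:prelim} are applied conditionally on $(\xi,\theta)$.
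Every fixed power of $N_k$ is $k^{o(1)}$.

\paragraph{The estimator.}
By (A1), Lemma~\ref{lem:local} applies to $\theta|_{N_k}$.
So $\hat T_k$ is eventually correct and, writing $\bft$ for the heights of $\theta|_{N_k}$,
\begin{equation}\label{eq:linear}
\|\hat\bft_k-\bft-\bar\psi(\theta|_{N_k})\|\le k^{-1+o(1)},\qquad \|\hat V_k-V(\theta|_{N_k})\|\le k^{-1/2+o(1)}.
\end{equation}
On a finite set of nodes, $\psi(\theta|_{N_k})$ has mean zero and converges in $L^2$ to a vector with covariance $V(\theta)$.
Part (ii) follows from the central limit theorem.

\paragraph{A better informed posterior.}
Define $\eta_k=\theta|_{N_k}$ if $n_k=N_k$, and $\eta_k=\theta^{[N_k]}$ if $n_k>N_k$.
Write $\eta_k=(T_k,\bft_k)$, and let $Y_k$ be the alleles at the leaves of $\eta_k$ at the first $k$ sites.
Let $B_k$ be the box of Lemma~\ref{lem:local}(ii) computed from $Y_k$.
We take it to be empty if $\eta_k$ has only one leaf, or if the topology estimated from $Y_k$ is not $T_k$.
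Let $\cG_k$ be generated by
\[
\cF_k,\quad \xi,\quad T_k,\quad Y_k,\quad \mathbf 1\{\bft_k\in B_k\},\quad\text{and, if $n_k>N_k$, the base }\cB_{N_k}.
\]

If $n_k=N_k$, the observed data are $Y_k$.
Otherwise they are generated from $Y_k$ by running the mutation process down the base, which does not involve $\bft_k$.
In either case, on the event $\{\bft_k\in B_k\}$, the law of $\bft_k$ given $\cG_k$ has density proportional to
\[
w(\bfu)\,P_{(T_k,\bfu)}(Y_k)\,\mathbf 1\{\bfu\in B_k\},
\]
with $w$ as in (A2).
By (A1) and Lemma~\ref{lem:local}(i), this event occurs for all large $k$.
By (A2), the oscillation of $\log w$ on $B_k$ is then at most $4N_k^ak^{-2/5}\to0$.
Hence Lemma~\ref{lem:local}(ii) gives, almost surely,
\begin{equation}\label{eq:oracle}
\TV{\PP(\bft_k\in\cdot\mid\cG_k)-\cN\big(\bft_k+\bar\psi(\eta_k),V(\eta_k)/k\big)}\to0 .
\end{equation}

\paragraph{Removing the extra information.}
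We claim that, almost surely,
\begin{equation}\label{eq:claim}
\TV{\PP(\theta|_{m_k}\in\cdot\mid\cG_k)-\Gamma_k}\to0 .
\end{equation}
We use the following consequence of Pinsker's inequality and the formula for the relative entropy of two Gaussian laws.
Suppose that $\Sigma$ is a $d\times d$ covariance matrix with eigenvalues at least $\sigma\in(0,1]$, and that all entries of $\sqrt k(\mu-\mu')$ and $\Sigma-\Sigma'$ are at most $\Delta$ in absolute value.
Then
\begin{equation}\label{eq:gauss}
\TV{\cN(\mu,\Sigma/k)-\cN(\mu',\Sigma'/k)}\to0\quad\text{as }d\Delta/\sigma\to0 .
\end{equation}

First consider those $k$ with $n_k=N_k$.
The eigenvalues of $V(\eta_k)$ are at least $k^{-o(1)}$, by Lemma~\ref{lem:reg}(i).
So \eqref{eq:linear}, \eqref{eq:oracle} and \eqref{eq:gauss} give \eqref{eq:claim}, after passing to the marginal on the first $m_k$ leaves.

Now consider large $k$ with $n_k>N_k$, and abbreviate $N=N_k=\lceil e^{(\log k)^{1/2}}\rceil$ and $m=m_k=\lceil e^{(\log k)^{1/4}}\rceil$.
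Put $M=\lceil m^{1/\kappa}\rceil$, so that $M\le N$.
By (A4), the nodes of $\theta|_m$ belong to $\theta^{[M]}$, and hence to $\theta^{[N]}$.
Given $\cG_k$, their heights are known coordinates of $\bft_k$ plus the known constant $s_N$.
By \eqref{eq:oracle}, their conditional law is asymptotically Gaussian, centred at their true heights plus $\bar\psi(\theta^{[N]})$, with covariance $V(\theta^{[N]})/k$.
We compare this with $\Gamma_k$, restricting all vectors and matrices to the nodes of $\theta|_m$.

By Lemma~\ref{lem:pyth}, $V(\theta^{[N]})$ dominates $V(\theta^{[M]})$.
Its eigenvalues are therefore at least $1/\|I(\theta^{[M]})\|\ge m^{-C}$, where $I(\theta^{[M]})$ is the full information matrix and we used (A1) and Lemma~\ref{lem:reg}(i).
The matrix $V(\theta|_N)-V(\theta^{[N]})$ is positive semidefinite with diagonal at most $N^{-\kappa}$, so all its entries are bounded by $N^{-\kappa}$.
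By \eqref{eq:pyth}, each coordinate of $\psi(\theta|_N)-\psi(\theta^{[N]})$ has variance at most $N^{-\kappa}$.
It has mean zero, and is bounded by $k^{o(1)}$ by Lemma~\ref{lem:reg}.
Bernstein's inequality and the Borel--Cantelli lemma give, for large $k$,
\[
\sqrt k\,\|\bar\psi(\theta|_N)-\bar\psi(\theta^{[N]})\|_\infty\le\sqrt{6N^{-\kappa}\log k}+k^{-1/2+o(1)}.
\]
Together with \eqref{eq:linear}, these bounds allow us to apply \eqref{eq:gauss} with $d\le m$, $\sigma=m^{-C}$ and $\Delta=N^{-\kappa/3}$.
Since $m^{C+1}N^{-\kappa/3}\to0$, this proves \eqref{eq:claim}.

The measure $\Gamma_k$ is $\cF_k$-measurable.
Part (i) now follows from \eqref{eq:claim}, \eqref{eq:convex} and Theorem~\ref{thm:hunt}.

\paragraph{The sequence of coalescence times.}
The recent coalescence times will turn out to be estimable with error $o(k^{-1/2})$, so that only the old ones fluctuate.
Put
\[
J_k=\lceil e^{(\log k)^{1/8}}\rceil,\qquad n_k'=n_k\wedge\lceil e^{(\log k)^2}\rceil .
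\]
For a finite symmetric array $D$, let $s_j(D)$ be the least $t\ge0$ at which the graph with edges $\{D(i,i')\le t\}$ has at most $j$ components.
For trees this is the earlier definition.
Let $\hat\theta_k$ be the mean of $\Gamma_k$, and define the $\cF_k$-measurable sequence $\hat\bfs_k$ by
\[
\hat s_{k,j}=s_j(\hat\theta_k)\quad(j\le J_k),\qquad \hat s_{k,j}=s_j(\tilde\theta|_{n_k'})\quad(j>J_k).
\]
Let $R_k(D)$ have coordinates $\sqrt k(s_j(D)-\hat s_{k,j})\mathbf 1\{j\le J_k\}$.
We show that, almost surely,
\begin{equation}\label{eq:tail}
\big\|\sqrt k\big(\bfs(\theta|_{n_k})-\hat\bfs_k\big)-R_k(\theta|_{m_k})\big\|_\infty\to0 .
\end{equation}

At times $t\ge\rho_M$, every lineage meets $[M]$.
Therefore $s_M(\theta)\le\rho_M$, and for $M\le n\le\infty$,
\begin{equation}\label{eq:cover}
s_j(\theta|_n)=s_j(\theta|_M)\quad\text{unless both are at most }\rho_M .
\end{equation}
For $j\le J_k$, condition (A1) gives $s_j(\theta)\ge\gap(\theta|_{J_k+1})\ge(J_k+1)^{-a}$.
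If $m_k<n_k$ and $k$ is large, this exceeds $\rho_{m_k}$ by (A3).
So $s_j(\theta|_{n_k})=s_j(\theta|_{m_k})$ for $j\le J_k$, which is also trivially true if $m_k=n_k$.
These coordinates of \eqref{eq:tail} vanish.

For $j>J_k$, replacing $n_k$ by $n_k'$ changes $s_j$ by $o(k^{-1/2})$, uniformly in $j$, by \eqref{eq:cover} and (A3).
Put $x=3(\log k)^2$, $h=s_1(\theta)$ and $e(t)=K_h(\sqrt{tx/k}+x/k)$.
By Lemma~\ref{lem:reg}(iii) and the Borel--Cantelli lemma, eventually $|\tilde\theta(i,i')-\theta(i,i')|\le e(\theta(i,i'))$ for all $i<i'\le n_k'$.
The function $t+e(t)$ is increasing.
The function $t-e(t)$ is convex and negative at zero, so it is increasing wherever it is positive.
Comparing the graphs that define $s_j$ gives
\[
|s_j(\tilde\theta|_{n_k'})-s_j(\theta|_{n_k'})|\le e\big(s_j(\theta|_{n'_k})\big)\le e(J_k^{-\kappa})=o(k^{-1/2}),
\]
which proves \eqref{eq:tail}.
By Theorem~\ref{thm:hunt}, the norm in \eqref{eq:tail} also tends to zero in posterior probability, almost surely.

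Now fix a true tree $\theta_0$ outside a null set.
By part (i), we may compute the limiting posterior law of $R_k(\theta|_{m_k})$ under $\Gamma_k$.
The gaps are at least $k^{-o(1)}$, so with probability tending to one a draw from $\Gamma_k$ is a tree with the ranked topology of $\theta_0|_{m_k}$.
On that event, $R_k$ equals the centred Gaussian sequence $G_k$ whose $j$th coordinate is $\sqrt k(Z-\hat\bft_k)$ evaluated at the node of height $s_j(\theta_0|_{m_k})$.
This coordinate is read as zero if $j>J_k$ or $j\ge m_k$.
For fixed $j$ the node is eventually $v_j$, so by part (ii) the finite-dimensional laws of $G_k$ converge to those of $G$.

Lemma~\ref{lem:reg}(iii), (A3) and \eqref{eq:linear} give $\operatorname{Var}(G_{k,j})\le Cj^{-\kappa}$ for all $j$ and all large $k$. The same bound holds for $G$.
Hence, for $\eps\in(0,1)$,
\begin{equation}\label{eq:tight}
\PP\Big(\sup_{j>J}|G_{k,j}|>\eps\Big)\le\sum_{j>J}2\exp(-c\eps^2j^\kappa),
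\end{equation}
which tends to zero as $J\to\infty$, uniformly in large $k$.
So $G\in c_0$, and $G_k$ converges to $G$ in law in $c_0$.

By \eqref{eq:linear}, the non-zero coordinates of $-R_k(\theta_0|_{m_k})$ are, up to a uniform $o(1)$, those of $\sqrt k\,\bar\psi(\theta_0|_{N_k})$ at the same nodes.
The summands in coordinate $j$ have variance at most $Cj^{-\kappa}$ and are bounded by $k^{o(1)}$.
Since $j\le J_k=k^{o(1)}$, Bernstein's inequality gives the bound \eqref{eq:tight} for these coordinates too.
With part (ii), this shows that $-R_k(\theta_0|_{m_k})$ converges in law to $G$.

We have proved part (iii) with $\hat\bfs_k$ in place of $\bar\bfs_k$.
Choose $J$ with $\PP(\sup_{j>J}|G_j|\ge\eps)<1/2$.
By weak convergence, eventually $\sqrt k|\bar s_{k,j}-\hat s_{k,j}|\le\eps$ for all $j>J$.
For each $j\le J$ this quantity tends to zero, because $G_j$ has unique median zero.
Thus $\sqrt k\|\bar\bfs_k-\hat\bfs_k\|_\infty\to0$ almost surely, and part (iii) follows.

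\paragraph{Coverage.}
The one-dimensional Gaussian limits are non-degenerate, since $V(\theta_0)$ is positive definite.
The norm $\|G\|_\infty$ is attained at one of countably many non-degenerate coordinates, so its law has no atoms.
Its support is $[0,\infty)$, because the support of $G$ is a non-zero linear space.
The rescaled posterior quantiles therefore converge to those of the limit laws.
The sampling limits in (ii) and (iii) then give part (iv). \qed

\subsection{Proof of Lemma \ref{lem:lambda}}

With $b$ lineages, the total merger rate is at most $\Lambda([0,1])b^2$.
Counting only binary mergers, it is at least
\[
\binom b2\int_{[0,1/b]}(1-x)^{b-2}\Lambda(\rmd x)\ge cb^{1+\beta}.
\]
Each value of $b$ is visited at most once, so $\E s_N(\theta|_n)\le C\sum_{b>N}b^{-1-\beta}$.
Letting $n\to\infty$ yields
\begin{equation}\label{eq:sN}
\E s_N\le CN^{-\beta}.
\end{equation}
In particular, the tree comes down from infinity.
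The strong Markov property at $s_N$ gives the fact on which the proof rests:
\begin{equation}\label{eq:selfsim}
\text{given $\cB_N$, the tree $\theta^{[N]}$ is a $\Lambda$-coalescent tree with $b(s_N;\theta)\le N$ leaves.}
\end{equation}

\emph{Conditions (A1) and (A2).}
Under the conditioning in (A2), each of $\theta|_N$ and $\theta^{[N]}$ has fewer than $N$ holding times, which are independent exponentials with rates at most $CN^2$.
The probability that one of them is below $N^{-5}$ is at most $CN^{-2}$, which is summable.
The log-density of the heights is affine on the cone of correctly ordered heights, with coefficients at most $CN^2$.
So (A1) and (A2) hold with $a=6$.

\emph{Condition (A3).}
For an integer $J\ge1$ put $\ell(\eta)=\int_0^\infty\big((b(t;\eta)\wedge J)-1\big)\rmd t$.
By \eqref{eq:sN}, $\ell(\theta)\le Js_1$ is integrable.
For $s_J<t<\rho_N$ we have $b(t;\theta|_N)<b(t;\theta)\le J$. Hence
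\[
\rho_N-s_J\le\ell(\theta)-\ell(\theta|_N),\qquad\text{while}\qquad\ell(\theta)-\ell(\theta^{[N]})\le Js_N .
\]
Since $\ell$ increases when leaves are added, \eqref{eq:selfsim} gives $\E\ell(\theta^{[N]})\le\E\ell(\theta|_N)$.
Therefore $\E\rho_N\le\E s_J+J\,\E s_N$.
Taking $J=\lceil N^{\beta/2}\rceil$ gives $\E\rho_N\le CN^{-\beta^2/2}$.
As $\rho_N$ is non-increasing, Markov's inequality and the Borel--Cantelli lemma along powers of two give (A3) with $\kappa=\beta^2/10$.

\emph{Condition (A4).}
For a finite tree $\eta$, let $f(\eta)=V_{vv}(\eta)/(1+V_{vv}(\eta))$, where $v$ is the MRCA of its first two leaves.
Set $f(\eta)=1$ if $\eta$ has one leaf.
By Lemma~\ref{lem:pyth}, $f(\theta|_n)$ is non-increasing in $n$, so \eqref{eq:selfsim} gives
\begin{equation}\label{eq:meanorder}
\E f(\theta^{[N]})\ge\E f(\theta|_N).
\end{equation}
On the event $E=\{\theta(1,2)>s_N\}$, the first two leaves of $\theta^{[N]}$ are the ancestors of leaves $1$ and $2$.
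There Lemma~\ref{lem:pyth} gives the opposite inequality pointwise: $f(\theta^{[N]})\le f(\theta|_N)$.
Since $0\le f\le1$, it follows from \eqref{eq:meanorder} that
\[
\E\big[\,|f(\theta|_N)-f(\theta^{[N]})|\,;E\big]\le\PP(E^c).
\]
The time $\theta(1,2)$ is exponential, so \eqref{eq:sN} gives
\[
\PP(E^c)\le\PP(\theta(1,2)\le N^{-\beta/2})+\PP(s_N>N^{-\beta/2})\le CN^{-\beta/2}.
\]

By exchangeability, these bounds hold for every pair of leaves in $[N]$.
Apply Markov's inequality and a union bound over the pairs $i<j\le2N^\kappa$.
Except with probability $CN^{4\kappa-\beta/2}$, the MRCA $v$ of every such pair lies above $s_N$, and the values of $V_{vv}/(1+V_{vv})$ for $\theta|_N$ and $\theta^{[N]}$ differ by at most $N^{-2\kappa}$.
With $h=s_1(\theta)$, Lemma~\ref{lem:reg}(iii) then gives
\[
V_{vv}(\theta|_N)-V_{vv}(\theta^{[N]})\le(1+hK_h)^2N^{-2\kappa}.
\]
As $4\kappa<\beta/2$, this holds almost surely for all large powers of two.
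By Lemma~\ref{lem:pyth} the left-hand side is non-increasing in $N$, so (A4) holds for all large $N$. \qed

\subsection{Proof of Corollary \ref{cor:kingman}}

Fix a regular history $\lambda$, and let $\lambda_0$ denote the constant history with value $\lambda(0)$.
We first show that $\Pi^\lambda\ll\Pi^{\lambda_0}$.
Under the standard coalescent, $s_N$ is a sum of exponentials with total mean $2/N$.
Minkowski's inequality gives $\E s_N^3\le CN^{-3}$, so $\PP(b(t;\theta)>N)\le C(Nt)^{-3}$.
By a time change, $\E\,b(t;\theta)^2\le C_Ut^{-2}$ under $\Pi^\lambda$ for $0<t\le U$.
On $[0,U]$, the function $\lambda$ is bounded away from zero and infinity, and $|\lambda(t)-\lambda_0|\le C_Ut$.
The relative entropy between the two laws of the $n$-leaf partition process on $[0,U]$ is therefore
\[
\int_0^U\E\binom{b(t;\theta|_n)}2\Big(\lambda(t)\log\frac{\lambda(t)}{\lambda_0}-\lambda(t)+\lambda_0\Big)\rmd t\le C_U\int_0^Ut^{-2}\,t^2\,\rmd t .
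\]
This bound is uniform in $n$, so the likelihood ratios form a uniformly integrable martingale.
Absolute continuity on $[0,U]$ follows.
The path on $[0,U]$ determines the tree when $s_1\le U$, and $s_1<\infty$ almost surely. Hence $\Pi^\lambda\ll\Pi^{\lambda_0}$.

Lemma~\ref{lem:lambda} applies to $\Lambda=\lambda_0\delta_0$.
Conditions (A1), (A3) and (A4) are properties of the tree alone, so they hold $\Pi^\lambda$-almost surely.
The densities in (A2) are proportional to
\[
\prod_{j=1}^{N-1}\lambda(s+u_j)\exp\Big(-j\int_s^{s+u_j}\lambda\Big),\qquad u_1>\dots>u_{N-1}>0,
\]
with $s=0$ for the restriction and $s=s_N$ for the truncation.
Almost surely, the node heights of $\theta$ avoid the discontinuities of $\lambda$ and accumulate only at zero.
They are therefore at positive distance from those discontinuities.
Near the true heights the log-density is $CN^2$-Lipschitz, which gives (A2).
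So $\Pi^\lambda$ is regular, and so is any mixture of such laws.

For the second statement, the exceptional set in Theorem~\ref{thm:bvm} is $\Pi^{\lambda_0}$-null for Lebesgue-almost every constant $\lambda_0$.
By absolute continuity, it is $\Pi^\lambda$-null whenever $\lambda(0)$ is such a constant. \qed

\subsection{Proof of Theorem \ref{thm:sat}}

Here constants depend only on $\bfQ$.
Put $A=\theta|_m$.
Densities of laws of $A$ are taken with respect to counting measure on ranked topologies times Lebesgue measure on heights, and we use the same symbol for a law and its density.
For finite $N\ge m$, define the normalized log posterior density at the true tree,
\[
L_N=\log\pi_N(A)-\tfrac{m-1}2\log k .
\]
Let $E_N$ be the event that leaves $1,\dots,m$ lie in distinct lineages at time $s_N$.
Two given leaves do so with probability $\prod_{b>N}\big(1-1/\binom b2\big)=(N-1)/(N+1)$. Hence
\begin{equation}\label{eq:EN}
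\PP(E_N^c)\le m^2/N .
\end{equation}

Let $Y$ be the alleles at the leaves of $\theta^{[N]}$ at the $k$ sites.
Let $\cG_N$ be generated by $\cB_N$, $Y$ and the $k$ sites at all leaves of $\theta$, and let $\nu_N$ be the law of $A$ given $\cG_N$.
By the strong Markov property, $(\theta^{[N]},Y)$ is independent of $\cB_N$, and has the same law as $\theta|_N$ together with its data.
The law of $\theta^{[N]}$ given $\cG_N$ is thus the ordinary $N$-leaf posterior, evaluated at $Y$.
The event $E_N$ is determined by $\cB_N$, and on it $A$ is the restriction of $\theta^{[N]}$ to its first $m$ leaves, with all node heights increased by $s_N$.
A translation does not change the value of a density. Therefore
\begin{equation}\label{eq:copy}
\log\nu_N(A)-\tfrac{m-1}2\log k=L_N'\quad\text{on }E_N,
\end{equation}
where $L_N'$ is a function of $(\theta^{[N]},Y)$ which is independent of $E_N$ and distributed as $L_N$.
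We need one preparatory lemma.

\begin{lem}\label{lem:tails}
For all $k\ge1$, $N\ge m\ge2$ and $x\ge1$,
\[
\PP\big(|L_N|>Cm(x+\log m)\big)\le Ce^{-x}.
\]
\end{lem}

\begin{proof}
For the lower tail, put $y=x+2\log m$.
Let $R$ be the set of binary $m$-leaf trees $\eta$ with root height at most $y$ and $|p(\eta(i,j))-\hat p_{ij}|\le\sqrt{y/k}$ for all $i<j$.
Each $\theta(i,j)$ is a standard exponential, so Hoeffding's inequality and a union bound give $\PP(A\notin R)\le2e^{-x}$.
There are at most $m^{2m}$ ranked topologies.
For each of them, Lemma~\ref{lem:reg}(ii) confines every height of a tree in $R$ to an interval of length $2Ke^{Ky}\sqrt{y/k}$.
So $R$ has measure at most $v=k^{-(m-1)/2}e^{Cmy}$.
Conditioning on the data gives $\PP(A\in R,\ \pi_N(A)\le e^{-x}/v)\le e^{-x}$.
Hence $\PP(L_N\le-x-Cmy)\le3e^{-x}$.

For the upper tail we use the following fact.
Suppose that $\pi_N$ is $\cG$-measurable and that, on an event $E\in\cG$, the law of $A$ given $\cG$ has a density $\nu$.
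Then $\E[\pi_N(A)/\nu(A);E]\le1$, so
\begin{equation}\label{eq:markov}
\PP\big(E,\ \pi_N(A)>z\,\nu(A)\big)\le1/z .
\end{equation}

We begin with a crude bound for $M\ge m$ leaves.
Condition on their data, on the ranked topology of $\theta|_M$, and on all its node heights except the $m-1$ heights of $A$.
Let $\nu$ be the resulting density of $A$.
With probability at least $1-1/M$, the gap of $\theta|_M$ is at least $M^{-4}$.
On that event, consider the cube of half-width $\eps=M^{-7}k^{-1/2}$ centred at the true heights of $A$.
All trees in this cube have gap at least $M^{-4}/2$.
The log prior density is affine there.
By Lemma~\ref{lem:reg}(i), the log-likelihood differs from its linearization at the centre by at most $\frac12km^2\eps^2(2KM^5)^2\le K^2$.
Linear terms average to zero over the cube, so Jensen's inequality gives
\[
1\ge\int_{\text{cube}}\nu\ \ge\ (2\eps)^{m-1}e^{-K^2}\nu(A).
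\]
Using \eqref{eq:markov} for $\pi_M$, with $z=M$, we conclude that
\begin{equation}\label{eq:crude}
\PP(L_M>Cm\log M)\le2/M .
\end{equation}

Now let $N\ge m$ be arbitrary, and take $M=\lceil m^2e^x\rceil$.
The $\sigma$-field $\cG_M$ contains the data at all leaves, so \eqref{eq:markov} applies with $\nu=\nu_M$, $E=E_M$ and $z=e^x$.
Combining it with \eqref{eq:EN}, \eqref{eq:copy} and \eqref{eq:crude},
\[
\PP(L_N>x+Cm\log M)\le e^{-x}+m^2/M+2/M\le3e^{-x}.\qedhere
\]
\end{proof}

We return to the theorem. We may assume $m^2\le N$, as the bound is otherwise trivial.
By Lemma~\ref{lem:tails}, $L_N$ is integrable, and \eqref{eq:copy} gives the exact identity
\begin{align*}
\E[\KL(\nu_N,\pi_N);E_N]&=\E[L_N'-L_N;E_N]\\
&=\PP(E_N)\,\E L_N-\E[L_N;E_N]=\E[L_N-\E L_N;E_N^c].
\end{align*}
Lemma~\ref{lem:tails} also gives $\E|L_N|\le Cm\log N$ and, on integrating the tail from $x=1+\log N$,
\[
\E[\,|L_N|;E_N^c]\le Cm\log N\;\PP(E_N^c)+Cm/N .
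\]
By \eqref{eq:EN}, the identity is therefore bounded by $Cm^3\log N/N$.
The inequalities of Pinsker and Jensen yield
\[
\E\TV{\nu_N-\pi_N}\le\frac{m^2}N+C\Big(\frac{m^3\log N}N\Big)^{1/2}.
\]
For $n\ge N$, the data at the first $n$ leaves determine $\pi_N$ and are $\cG_N$-measurable.
So \eqref{eq:convex} gives $\E\TV{\pi_n-\pi_N}\le\E\TV{\nu_N-\pi_N}$, which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:infinite}}

We have $\Lambda(\{0\})=0$, since otherwise \eqref{eq:lambda} would hold.
In the Poisson construction of \citet{pitman}, every merger then comes from a point $(t,x)$ with $x>0$, at which each lineage takes part independently with probability $x$.
There are infinitely many lineages at all times.
So the MRCA $v$ of leaves $1$ and $2$ in $\theta_0$ has infinitely many children, almost surely.
For each $M$ and all large $N$, some $M$ leaves of $\theta_0|_N$ therefore span a star with centre $v$ and height $t=\theta_0(1,2)$.

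Let $I_M$ be the Fisher information for the height of this star.
If the allele at $v$ were observed too, the score $S^*$ would be a sum of $M$ bounded terms, which are independent and centred given that allele.
Its variance would be $M\iota$, where $\iota>0$ because $\bfQ e^{t\bfQ}\ne0$.
The actual score is the conditional expectation of $S^*$ given the leaves.
The rows of $e^{t\bfQ}$ are distinct, so the allele at $v$ can be guessed from the leaves with error probability at most $Ce^{-cM}$.
Substituting this guess into $S^*$ shows that $I_M\ge M\iota-CM^2e^{-cM}\to\infty$.
Lemma~\ref{lem:pyth} gives $V_{vv}(\theta_0|_N)\le1/I_M$ for large $N$. So $V_{vv}(\theta_0|_N)\to0$ almost surely.

Fix $N$.
By Lemma~\ref{lem:local}(i), the error of the one-step estimator of $\theta_0(1,2)$ from $N$ sequences, multiplied by $\sqrt k$, converges in law to $V_{vv}(\theta_0|_N)^{1/2}Z$, where $Z$ is an independent standard normal variable.
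This estimator is $\cF_k$-measurable for large $k$.
A posterior draw $\theta$ has the same joint law with the data as $\theta_0$. Hence
\[
\limsup_{k\to\infty}\PP\big(\sqrt k|\theta(1,2)-\theta_0(1,2)|>\eps\big)\le2\,\PP\big(V_{vv}(\theta_0|_N)^{1/2}|Z|\ge\eps/2\big).
\]
Letting $N\to\infty$ proves the claim. \qed

\section{Proofs of technical lemmas}\label{sec:technical}

\subsection{Proof of Lemma \ref{lem:reg}}

(i) Let $g(\ell)$ be an entry of $e^{\ell\bfQ}$.
It is analytic, is positive on $(0,\infty)$, and has a positive limit at infinity. Its derivatives are bounded, and it vanishes to at most finite order at zero.
Hence $|g^{(q)}(\ell)|\le(C/(\ell\wedge1))^qg(\ell)$ for $q\le3$.
The likelihood is a sum, over the alleles at the nodes, of a root probability times a product of at most $2n$ such entries.
Each branch length is a difference of two heights, and is at least $\delta$.
By the product rule, each partial derivative of $P_{(T,\bft)}(\bfa)$ of order $q\le3$ is at most $(2Cn/\delta)^qP_{(T,\bft)}(\bfa)$ in absolute value.
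The chain rule gives the bounds for the logarithm.

(ii) Two leaves differ only if there is a mutation on the path between them, so $p(t)\le Kt$.
For $z\in H$ put $f_{z,t}=e^{t\bfQ}\mathbf 1_z$, and let $\|\cdot\|_r$ be the norm of $L^2(r)$.
Then $p(t)=1-\sum_z\|f_{z,t}\|_r^2$, and stationarity gives
\[
p'(t)=\sum_z\sum_{y\ne y'}r(y)Q_{yy'}\big(f_{z,t}(y)-f_{z,t}(y')\big)^2 .
\]
By irreducibility, the inner quadratic form vanishes only on constants. It is therefore at least
\[
c\,\|e^{t\bfQ}(\mathbf 1_z-r(z))\|_r^2\ge c\,e^{-2t\|\bfQ\|}\,\|\mathbf 1_z-r(z)\|_r^2 .
\]

(iii) Let $v$ be the MRCA of $i$ and $j$, and put $g_v=(\mathbf 1\{a_i\ne a_j\}-p(t_v))/p'(t_v)$.
Differentiating $P_{(T,\bft)}(a_i\ne a_j)=p(t_v)$ gives $\E[g_vS_u]=\mathbf 1\{u=v\}$.
So the scores are linearly independent, and $\psi_v$ is the orthogonal projection of $g_v$ onto their span.
Thus $V_{vv}\le\E g_v^2\le p(t_v)/p'(t_v)^2\le K_ht_v$.

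By Bernstein's inequality, $|\hat p_{ij}-p(t_v)|\le\sqrt{2p(t_v)x/k}+x/k$ with probability at least $1-2e^{-x}$.
If $x\le k/K_h$ and $K_h$ is large enough, this places $\hat p_{ij}$ in $[0,p(h+1)]$.
By (ii), $p^{-1}$ is Lipschitz on that interval, and the last claim follows. \qed

\subsection{Proof of Lemma \ref{lem:pyth}}

Fix a common node $v$, and regard $\psi_v(\eta')$ as a fixed function of the leaf alleles of $\eta'$.
Let $u$ be any node of $\eta$.
We differentiate the expectation of this function with respect to the height of $u$, keeping all other heights fixed, in two ways.

The leaf alleles of $\eta'$ are obtained from those of $\eta$ through a Markov kernel which does not depend on the height of $u$.
So the derivative is $\E[\psi_v(\eta')S_u(\eta)]$.

On the other hand, if $u$ is a node of $\eta'$, the derivative is $\E[\psi_v(\eta')S_u(\eta')]=\mathbf 1\{u=v\}$.
If it is not, then moving $u$ leaves $\eta'$ unchanged, and by stationarity the derivative is zero.

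Hence $\E[\psi_v(\eta')S_u(\eta)]=\mathbf 1\{u=v\}$ for every node $u$ of $\eta$.
Multiplying by $V(\eta)$ gives $\E[\psi_v(\eta')\psi_u(\eta)]=V_{uv}(\eta)$.
Since $\psi(\eta)$ and $\psi(\eta')$ have covariances $V(\eta)$ and $V(\eta')$, expanding the left-hand side of \eqref{eq:pyth} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:local}}

We omit the subscript $k$.
The dimension is $k^{o(1)}$, so the usual vector and matrix norms are interchangeable in the estimates below.
All statements hold almost surely for large $k$.

By Lemma~\ref{lem:reg}(iii) with $x=3\log k$, and the Borel--Cantelli lemma, every $\tilde\theta(i,j)$ has error at most $k^{-1/2+o(1)}$.
Pairs with the same MRCA then have estimates less than $k^{-1/3}$ apart, and pairs with different MRCAs have estimates more than $k^{-1/3}$ apart.
Hence $\hat T=T$ and $\|\tilde\bft-\bft\|\le k^{-1/2+o(1)}$.

The cube $\{\|\bfu-\bft\|_\infty\le2k^{-2/5}\}$ contains $B$, and consists of trees with topology $T$ and gap at least $k^{-o(1)}$.
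On it, Lemma~\ref{lem:reg} bounds the first three derivatives of the single-site log-likelihood by $k^{o(1)}$.
The same bound follows for $I$ and its first derivatives, and holds for $V$ by Lemma~\ref{lem:reg}(iii).
Consequently
\[
\|\hat V-V\|=\|\hat V\,(I-I(T,\tilde\bft))\,V\|\le k^{-1/2+o(1)}.
\]
Let $\ell(\bfu)=k^{-1}\sum_l\log P_{(T,\bfu)}(\bfa_l)$.
Hoeffding's inequality and the Borel--Cantelli lemma give
\[
\|\nabla\ell(\bft)\|+\|\nabla^2\ell(\bft)+I\|\le k^{-1/2+o(1)}.
\]
By Taylor's theorem, $\nabla\ell(\tilde\bft)=\nabla\ell(\bft)-I\,(\tilde\bft-\bft)+O(k^{-1+o(1)})$.
Substituting this into \eqref{eq:onestep}, and using $\bar\psi=V\nabla\ell(\bft)$, proves (i).

Taylor's theorem also gives, uniformly over $\bfu\in B$,
\[
k\big(\ell(\bfu)-\ell(\bft)\big)=k(\bfu-\bft)^{\top}I\bar\psi-\tfrac k2(\bfu-\bft)^{\top}I\,(\bfu-\bft)+O\big(k^{-3/10+o(1)}+k^{-1/5+o(1)}\big).
\]
So the density in (ii) is within a uniform factor $1+o(1)$ of the density of $\cN(\bft+\bar\psi,V/k)$ conditioned on $B$.
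The mean of this Gaussian law is within $k^{-1/2+o(1)}$ of $\tilde\bft$, and its $k^{o(1)}$ coordinates have variances $O(1/k)$.
It therefore gives $B$ probability $1-o(1)$, which proves (ii). \qed

\end{document}
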